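\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\Os}{\mathcal O_{*}}
\newcommand{\Op}{\mathcal O_{\mathbb P}}
\newcommand{\Oas}{\mathcal O_{a.s.}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\card}{card}

\begin{document}

\title{A Short Proof of the Limit Theorems for the Wavelet Estimator of the Pointwise H\"older Exponent of Hidden Multifractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the weak and strong convergence rates and of the central limit theorem for the wavelet estimator of Jin, Peng and Schellhorn. The observed process is compared with a single fractional Brownian motion by the triangle inequality, so no covariance of a multifractional process has to be computed. The original statement needs three corrections, one of them to the limit variance, and we show by examples that each is necessary.\\
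\textbf{keywords:} Pointwise H\"older exponent; multifractional Brownian motion; wavelet coefficients; Gaussian quadratic forms
\end{abstract}

\section{Introduction}

Multifractional Brownian motion (mBm) is obtained from fractional Brownian motion (fBm) by letting the Hurst parameter depend on time. It is used for signals whose roughness changes from one period to another, such as financial volatility. We work with the continuous version of the harmonizable mBm (see Benassi et al. 1997),
$$
B_{H(t)}(t)=\int_{\mathbb R}\frac{e^{it\xi}-1}{|\xi|^{H(t)+1/2}}\ud\widetilde W(\xi),\qquad t\in[0,1].
$$
Here $\mathrm d\widetilde W$ is the Fourier transform of a real white noise. Thus, if $g\in L^2(\mathbb R)$ and $g(-\xi)=\overline{g(\xi)}$, then $\int g\ud\widetilde W$ is a real centered Gaussian variable whose variance is a fixed multiple of $\int|g|^2$. For smooth $H$, the pointwise H\"older exponent at $t_0$ is $H(t_0)$.

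Coeurjolly (2005), Bardet and Surgailis (2013) and Bertrand et al. (2013) estimate $H(t_0)$ from a path of the mBm. Jin et al. (2015) consider the case where the mBm is seen only through an unknown smooth function. Their main result (Theorems 3.1 and 3.2 there) gives convergence rates and a central limit theorem for a wavelet estimator. Its proof rests on a nine-term expansion of the covariance of the wavelet coefficients of the hidden process. Peng and Zhao (2017) follow the same route for generalized variations. We know of no other proof of this result. The one below replaces the covariance expansion by a first order expansion of the process at $t_0$.

The closest earlier argument is the ``freezing'' method of Bertrand et al. (2013), who treat the increment ratio statistic by comparing the mBm with the fBm of index $H(t_0)$. Their comparison error is $\mathcal O(|t-t_0|)$ for smooth $H$, which is too large for the present theorem when $H(t_0)>1/2$. We keep one more term, which is affine in $t$ and therefore invisible to the wavelet. Comparisons with a frozen process also appear in Ayache and Hamonier (2015) and Ayache and Bouly (2023), and we use the triangle inequality in their spirit. The Taylor expansion of the unknown function is that of Jin et al. (2015). For the fBm we use two classical ideas: vanishing moments make correlations decay (Flandrin 1992), and the eigenvalues of a Gaussian quadratic form are controlled by row sums of the covariance matrix (Istas and Lang 1997; see Viitasaari 2015). Both arguments are given in full.

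\subsection{Statistical setting}
Fix $t_0\in(0,1)$ and put $h=H(t_0)$. The model is
$$
Y(t)=\Phi(X(t)),\qquad X(t)=\theta(t)B_{H(t)}(t),\qquad t\in[0,1],
$$
with unknown deterministic functions such that:
\begin{description}
\item[$-$] $H\in C^2([0,1])$ has range $[\tau_1,\tau_2]\subset(0,1)$;
\item[$-$] $\theta\in C^2([0,1])$ and $\theta(t_0)\ne0$;
\item[$-$] $\Phi\in C^2(\mathbb R)$ and $\Phi'\neq0$ almost everywhere.
\end{description}
Jin et al. (2015) also bound $|\Phi'|$ from above and below, which we do not need. Since $X(t_0)$ has a density,
$$
A:=\theta(t_0)\Phi'(X(t_0))\neq0\quad\mbox{almost surely.}
$$
We write $B=B_h$ for the continuous fBm of index $h$ built from the same noise $\mathrm d\widetilde W$. It satisfies $\E(B(t)-B(s))^2=\kappa|t-s|^{2h}$ for some $\kappa>0$.

The data are either the wavelet coefficients of $Y$ or the sample $\{Y(u/2^n)\}_{u=0,\ldots,2^n}$. With $[\cdot]$ the integer part, we identify the sample with the step process
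$$
Y_n(t)=Y(2^{-n}[2^nt]),
$$
and we put $Y_\infty=Y$.

\subsection{Method and technical assumptions}
Let $\psi$ be a bounded measurable real function on $[0,1]$, not almost everywhere zero. We always assume
\begin{description}
\item[(A0):] $\int_0^1\psi(u)\ud u=\int_0^1u\psi(u)\ud u=0$.
\end{description}
Let $\epsilon_j>0$ satisfy $\epsilon_j\to0$ and $N_j:=2^{j+1}\epsilon_j\to\infty$, and let
$$
\nu_j=\{k\in\{0,\ldots,2^j-1\}:|k2^{-j}-t_0|\le\epsilon_j\}.
$$
Throughout, $j$ is so large that $2^{-j}\le\epsilon_j<\frac12\min\{t_0,1-t_0\}$. Then $|\card\nu_j-N_j|\le1$. For a path $f$, define
$$
d_f(2^{-j},k)=2^{-j/2}\int_0^1\psi(u)f(2^{-j}(k+u))\ud u,\qquad V_{f,j}=\sum_{k\in\nu_j}d_f(2^{-j},k)^2,
$$
$$
\widehat H_j(f)=\frac{\log(\epsilon_{j+1}/\epsilon_j)+\log(V_{f,j}/V_{f,j+1})}{2\log2},
$$
with $\widehat H_j(f)=0$ if $V_{f,j}V_{f,j+1}=0$. The discretized coefficients (1.5) of Jin et al. (2015) are exactly the $d_{Y_n}(2^{-j},k)$. Their two estimators are therefore $\widehat H_j(Y)$ and $\widehat H_j(Y_n)$.

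Put $a_j=2^{jh}\epsilon_j^{2h}$. Their conditions on the window are:
\begin{description}
\item[(A1):] $a_j\,j^{1/2}|\log\epsilon_j|\to0$.
\item[(A2):] $\sum_jN_j^{-\delta}<\infty$ for every $\delta>0$.
\item[(A3):] $\epsilon_{j+1}/\epsilon_j\to c_0$ for some $c_0>0$.
\item[(A4):] $N_j^{1/2}a_j\,j^{1/2}|\log\epsilon_j|\to0$.
\end{description}
Note that $c_0\le1$ because $\epsilon_j\to0$, and that \textbf{(A4)} implies \textbf{(A1)}. Under \textbf{(A1)} we have $a_j\to0$, so $\epsilon_j\le2^{-j/2}$ for large $j$. Hence, for large $j$,
\begin{equation}\label{ja}
ja_j\le a_j\,j^{1/2}|\log\epsilon_j|\longrightarrow0.
\end{equation}

The letter $C$ denotes a deterministic constant, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb P)$. We write $U_n=\Op(x_n)$, resp. $U_n=\Oas(x_n)$, if $U_n/x_n$ is bounded in probability, resp. almost surely. One notion of error will serve for both.

\begin{definition}
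A family of random variables satisfies $U_\iota=\Os(x_\iota)$ if $|U_\iota|\le MG_\iota$, where $\|G_\iota\|_2\le x_\iota$ and $M$ is an almost surely finite random variable that does not depend on $\iota$. For a family indexed by time, $G$ is required to be a measurable process.
\end{definition}
Such bounds can be added, and multiplied by a fixed random variable. For a sequence $U_n=\Os(x_n)$,
\begin{equation}\label{rule}
U_n=\Op(x_n),\qquad\mbox{and}\qquad U_n/y_n\xrightarrow{a.s.}0\ \mbox{ whenever }\ \sum_n(x_n/y_n)^2<\infty.
\end{equation}
The first claim is Markov's inequality. The second holds because $\sum_n(G_n/y_n)^2$ has finite mean.

The proof has three steps.
\begin{description}
\item[Step 1:] Up to an affine function, $Y(t)=AB(t)+\Os(|t-t_0|^{2h})$.
\item[Step 2:] For $B$, the statistic is a Gaussian quadratic form with small eigenvalues.
\item[Step 3:] The map $f\mapsto V_{f,j}^{1/2}$ is a seminorm that vanishes on affine functions. The triangle inequality carries Step 2 over to $Y$ and to $Y_n$ at once.
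\end{description}

\section{Two preliminary results}

\subsection{Expansion of $Y$ at $t_0$}
\begin{proposition}\label{expansion}
There is a random affine function $L$ such that, for $t\in[0,1]$,
$$
Y(t)=L(t)+AB(t)+R(t),\qquad R(t)=\Os(|t-t_0|^{2h}).
$$
\end{proposition}
This is proved in Section \ref{app1}.

\subsection{The wavelet coefficients of $B$}
Let $\sigma^2=\Var\int_0^1\psi(u)B(u)\ud u$. By \textbf{(A0)}, this is a positive multiple of
$$
\int_{\mathbb R}\Big|\int_0^1\psi(u)e^{iu\xi}\ud u\Big|^2|\xi|^{-2h-1}\ud\xi,
$$
so $\sigma>0$. We normalize the coefficients of a path $f$ by
$$
Z_f(j,k)=\sigma^{-1}2^{j(h+1/2)}d_f(2^{-j},k),\qquad |f|_j=\Big(\frac1{N_j}\sum_{k\in\nu_j}Z_f(j,k)^2\Big)^{1/2}.
$$
Then $|\cdot|_j$ is a seminorm, and it vanishes on affine functions by \textbf{(A0)}. Since $V_{f,j}=2\sigma^2\epsilon_j2^{-2jh}|f|_j^2$,
\begin{equation}\label{ratio}
\widehat H_j(f)-h=\log_2\frac{|f|_j}{|f|_{j+1}}
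\end{equation}
whenever both seminorms are positive. For $p=1,2$ and $m\in\mathbb Z$, put
$$
\rho_p(m)=p^{-h}\,\frac{\int_0^1\!\int_0^1\psi(u)\psi(v)|m+pu-v|^{2h}\ud u\ud v}{\int_0^1\!\int_0^1\psi(u)\psi(v)|u-v|^{2h}\ud u\ud v},\qquad \Gamma_p=\sum_{m\in\mathbb Z}\rho_p(m)^2.
$$
The denominator equals $-2\sigma^2/\kappa\neq0$.

\begin{proposition}\label{fbm}
The sums $\Gamma_1,\Gamma_2$ are finite, and $S_j:=|B|_j^2$ satisfies $\|S_j-1\|_2\le CN_j^{-1/2}$. Under \textbf{(A3)},
\begin{equation}\label{variance}
\sqrt{N_j}\,\frac{S_j-S_{j+1}}{2\log2}\xrightarrow[j\to\infty]{dist}\mathcal N(0,c(t_0)),\qquad c(t_0)=\frac{(2+c_0^{-1})\Gamma_1-2\Gamma_2}{(2\log2)^2}.
\end{equation}
\end{proposition}
This is proved in Section \ref{app2}.

\section{Identification of $H(t_0)$ from observations of $Y$}

\subsection{Reduction to the fBm}
\begin{lemma}\label{reduction}
For $j\le n\le\infty$, with the convention $2^{-\infty}=0$,
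$$
\Delta_{j,n}:=\frac{|Y_n|_j}{|A|}-\sqrt{S_j}=\Os\big(a_j+2^{(j-n)h}\big).
$$
\end{lemma}
\textbf{Proof.} Let $f=Y_n-L-AB$, and let $I_j$ be the union of the intervals $[k2^{-j},(k+1)2^{-j})$, $k\in\nu_j$. Since $|L|_j=0$, the triangle inequality and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
|A|\,|\Delta_{j,n}|\le|f|_j\le C2^{jh}\Big(\frac1{\epsilon_j}\int_{I_j}f(t)^2\ud t\Big)^{1/2}.
\end{equation}
For $t\in I_j$ put $t'=2^{-n}[2^nt]$, or $t'=t$ if $n=\infty$. Then $t'\in I_j$, so $|t'-t_0|\le2\epsilon_j$, and also $|t'-t|\le2^{-n}$. By Proposition \ref{expansion},
$$
f(t)=R(t')+\big(L(t')-L(t)\big)+A\big(B(t')-B(t)\big)=\Os\big(\epsilon_j^{2h}+2^{-nh}\big),
$$
with one random factor $M$ for all $j,n,t$. Take $M$ out of the integral in (\ref{CS}) and apply Fubini's theorem. As $I_j$ has length at most $3\epsilon_j$, the lemma follows. $\square$

\medskip
If $|S-1|+|\Delta|\le1/2$, then $\sqrt S$ and $\sqrt S+\Delta$ are both at least $1/2$, and
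$$
\big|2\log(\sqrt S+\Delta)-(S-1)\big|\le4|\Delta|+|\log S-(S-1)|\le4|\Delta|+(S-1)^2.
$$
Let $j<n\le\infty$, and let $\Omega_{j,n}$ be the event that $|S_q-1|+|\Delta_{q,n}|\le1/2$ for $q=j,j+1$. The factor $|A|$ cancels in (\ref{ratio}). Hence, on $\Omega_{j,n}$,
\begin{equation}\label{key}
\Big|2\log2\,\big(\widehat H_j(Y_n)-h\big)-(S_j-S_{j+1})\Big|\le\sum_{q=j}^{j+1}\Big(4|\Delta_{q,n}|+(S_q-1)^2\Big).
\end{equation}
Both theorems follow from this inequality. Since the estimator uses two scales, we put
$$
\overline a_j=\max\{a_j,a_{j+1}\},\qquad \underline N_j=\min\{N_j,N_{j+1}\}.
$$

\subsection{The estimator based on wavelet coefficients}
\begin{theorem}\label{thm1}
\begin{description}
\item[(a)] Under \textbf{(A1)},
$$
\widehat H_j(Y)-H(t_0)=\Op\big(\overline a_j+\underline N_j^{-1/2}\big).
$$
\item[(b)] Under \textbf{(A1)} and \textbf{(A2)}, for every $\delta\in(0,1/2)$,
$$
\widehat H_j(Y)-H(t_0)=\Oas\big(j\overline a_j+\underline N_j^{-1/2+\delta}\big).
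$$
\item[(c)] Under \textbf{(A3)} and \textbf{(A4)}, with $c(t_0)$ as in (\ref{variance}),
$$
\sqrt{2^{j+1}\epsilon_j}\,\big(\widehat H_j(Y)-H(t_0)\big)\xrightarrow[j\to\infty]{dist}\mathcal N(0,c(t_0)).
$$
\end{description}
\end{theorem}
\textbf{Proof.} Proposition \ref{fbm} and Lemma \ref{reduction} give $S_j-1=\Os(N_j^{-1/2})$ and $\Delta_{j,\infty}=\Os(a_j)$.

(a) By (\ref{rule}), these bounds hold in probability. Thus $\mathbb P(\Omega_{j,\infty})\to1$, and (\ref{key}) gives the claim.

(b) The series $\sum N_j^{-2\delta}$ and $\sum j^{-2}$ converge. By (\ref{rule}), almost surely $S_j-1=o(N_j^{-1/2+\delta})$ and $\Delta_{j,\infty}=o(ja_j)$. Both tend to $0$, the second by (\ref{ja}). So almost surely $\Omega_{j,\infty}$ holds for all large $j$, and (\ref{key}) gives the claim.

(c) By \textbf{(A3)}, the right side of (\ref{key}) is $\Op(a_j+N_j^{-1})$. By \textbf{(A4)}, its product with $\sqrt{N_j}$ tends to $0$ in probability. Now use $\mathbb P(\Omega_{j,\infty})\to1$, (\ref{variance}) and Slutsky's lemma. $\square$

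\subsection{The estimator based on $\{Y(u/2^n)\}_{u=0,\ldots,2^n}$}
\begin{theorem}\label{thm2}
Let $0<\beta<1$, $J_n=[\beta n]$ and $b_n=2^{(\beta-1)nH(t_0)}$.
\begin{description}
\item[(a)] Under \textbf{(A1)},
$$
\widehat H_{J_n}(Y_n)-H(t_0)=\Op\big(b_n+\overline a_{J_n}+\underline N_{J_n}^{-1/2}\big).
$$
\item[(b)] Under \textbf{(A1)} and \textbf{(A2)}, for every $\delta\in(0,1/2)$,
$$
\widehat H_{J_n}(Y_n)-H(t_0)=\Oas\big(nb_n+J_n\overline a_{J_n}+\underline N_{J_n}^{-1/2+\delta}\big).
$$
\item[(c)] Under \textbf{(A3)} and \textbf{(A4)}, if $\beta\le\frac{4H(t_0)+1}{4H(t_0)+2}$,
$$
\sqrt{2^{J_n+1}\epsilon_{J_n}}\,\big(\widehat H_{J_n}(Y_n)-H(t_0)\big)\xrightarrow[n\to\infty]{dist}\mathcal N(0,c(t_0)).
$$
\end{description}
\end{theorem}
\textbf{Proof.} Since $J_n<n$, we can repeat the previous proof with $j=J_n$. The bounds on $S_q$ are unchanged, while $\Delta_{q,n}=\Os(\overline a_{J_n}+b_n)$ for $q=J_n,J_n+1$. This gives (a). By (\ref{rule}), almost surely $\Delta_{q,n}=o(n\overline a_{J_n}+nb_n)$. As $n\le CJ_n$, this tends to $0$ by (\ref{ja}), and we get (b).

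For (c) it remains to check that $\sqrt{N_{J_n}}\,b_n\to0$. We have $a_j=4^{-h}2^{-jh}N_j^{2h}$, so \textbf{(A4)} implies $\sqrt{N_j}=o(2^{jh/(4h+1)})$. Therefore
$$
\sqrt{N_{J_n}}\,b_n=o\Big(2^{nh\left(\beta\frac{4h+2}{4h+1}-1\right)}\Big)=o(1).\qquad\square
$$

\section{Comparison to Jin et al. (2015)}

In parts (a) and (b) of their Theorem 3.1, Jin et al. (2015) state the rates
\begin{equation}\label{printed}
a_jj^{1/2}|\log\epsilon_j|+N_j^{-1/2}\qquad\mbox{and}\qquad a_jj^{1/2}|\log\epsilon_j|+N_j^{-1/2+\delta}.
\end{equation}
Their Theorem 3.2 takes $j=J_n$ and adds $b_n$ and $2^{\delta'nh}b_n$ respectively, for any $\delta'>0$. By (\ref{ja}), our bounds imply these whenever $\epsilon_{j+1}/\epsilon_j$ stays between two positive constants. This is so under \textbf{(A3)}, and for every window they propose. Our central limit theorems hold on their whole range of $\epsilon_j$ and $\beta$, and do not need \textbf{(A2)}. We do not address their auxiliary results on $X$ or their corollaries that are uniform in $t$.

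Our statements correct theirs in three places. To see that each correction is needed, take $H\equiv1/2$ and $\Phi(x)=x$. Then $\rho_1(m)=0$ for $m\neq0$, because $|m+u-v|$ is affine on $[0,1]^2$. By (\ref{cov}) below, the $Z_B(j,k)$ are independent standard normal variables for each fixed $j$.

\begin{enumerate}
\item \emph{One needs $\theta(t_0)\neq0$, and not only $\theta\neq0$ almost everywhere.} Take $\theta(t)=t-t_0$ and $\epsilon_j=2^{-3j/4}$, so that \textbf{(A1)}--\textbf{(A4)} hold. With $x_k=k2^{-j}$, the function $Y(t)-(x_k-t_0)B(t)$ differs from $(t-x_k)(B(t)-B(x_k))$ by an affine function. Hence
$$
\|Z_Y(j,k)-(x_k-t_0)Z_B(j,k)\|_2\le C2^{-j}=o(\epsilon_j).
$$
Chebyshev's inequality now gives $|Y|_j^2/\epsilon_j^2\to1/3$ in probability. By (\ref{ratio}), the estimator converges to $h+3/4$.

\item \emph{For an arbitrary window, the rate must involve both scales.} Take $\theta\equiv1$, with $\epsilon_j=2^{-0.7j}$ for even $j$ and $\epsilon_j=2^{-0.9j}$ for odd $j$. Then \textbf{(A1)} and \textbf{(A2)} hold, and $N_jS_j$ is chi-squared with $\card\nu_j$ degrees of freedom. By (\ref{ratio}), $\sqrt{N_{j+1}}(\widehat H_j(Y)-h)$ has a nondegenerate normal limit along even $j$. The error is thus of order $2^{-0.05j}$, whereas the first rate in (\ref{printed}) is $\mathcal O(2^{-0.15j})$.

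\item \emph{The limit variance is $c(t_0)$.} Take $\theta\equiv1$ and $\epsilon_j=2^{-\gamma j}$ with $2/3<\gamma<1$, so that \textbf{(A1)}--\textbf{(A4)} hold with $c_0=2^{-\gamma}$. Let $\tilde c(t_0)$ be the constant printed in Jin et al. (2015). Both $(2\log2)^2c(t_0)$ and $(2\log2)^2\tilde c(t_0)$ are affine functions of $1/c_0$. The first has slope $\Gamma_1=1$. In their notation the second has slope $c_3(t_0)/(2c_2(t_0)^2)$, which is at least $2$ by their (2.10). So the two constants agree for at most one $\gamma$. Their formula for $\tilde c(t_0)$ becomes ours when $c_3(t_0)/c_2(t_0)^2$ and $c_4(t_0)$ are replaced by $2\Gamma_1$ and $\sqrt{2c_0}\,\Gamma_2$.
\end{enumerate}
In these examples the second inequality of (\ref{CS}) gives $|Y_n-Y|_j=\Os(2^{(j-n)/2})$. This is negligible for $\beta=1/4$, so they apply to the sampled estimator as well.

\section{Appendix}

\subsection{Proof of Proposition \ref{expansion}}\label{app1}
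Put $s=t-t_0$ and $g_\xi(t)=\theta(t)|\xi|^{-H(t)-1/2}$. With $\ell(\xi)=1+|\log|\xi||$,
$$
|g_\xi'(t_0)|\le C\ell(\xi)|\xi|^{-h-1/2},\qquad \sup_t|g_\xi''(t)|\le C\ell(\xi)^2\big(|\xi|^{-\tau_1-1/2}+|\xi|^{-\tau_2-1/2}\big).
$$
Define
$$
D=\int_{\mathbb R}(e^{it_0\xi}-1)g_\xi'(t_0)\ud\widetilde W(\xi),\qquad F(t)=X(t)-\theta(t_0)B(t)-sD.
$$
Then $F(t)$ is the integral against $\mathrm d\widetilde W$ of
\begin{equation}\label{kernel}
(e^{it\xi}-1)\big(g_\xi(t)-g_\xi(t_0)-sg_\xi'(t_0)\big)+s\,(e^{it\xi}-e^{it_0\xi})\,g_\xi'(t_0).
\end{equation}
The first term has modulus at most $s^2\min\{1,|\xi|\}\sup_t|g_\xi''(t)|$. Since $0<\tau_1\le\tau_2<1$, its $L^2(\mathbb R)$ norm is at most $Cs^2$. For the second term let $\alpha=\max\{2h-1,0\}$ and use
$$
|e^{it\xi}-e^{it_0\xi}|\le\min\{2,|s\xi|\}\le2|s|^\alpha\min\{|\xi|,|\xi|^\alpha\}.
$$
Since $\alpha<h<1$, its $L^2(\mathbb R)$ norm is at most $C|s|^{1+\alpha}$. Both exponents $2$ and $1+\alpha$ are at least $2h$, so (\ref{kernel}) gives $\|F(t)\|_2\le C|s|^{2h}$.

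It follows that the centered Gaussian variable
$$
X(t)-X(t_0)=\theta(t_0)\big(B(t)-B(t_0)\big)+sD+F(t)
$$
has standard deviation at most $C|s|^h$. Hence $\|(X(t)-X(t_0))^2\|_2\le C|s|^{2h}$. Set
$$
L(t)=Y(t_0)-AB(t_0)+\Phi'(X(t_0))D\,(t-t_0).
$$
Taylor's formula for $\Phi$ at $X(t_0)$ gives
$$
|Y(t)-L(t)-AB(t)|\le M\Big(|F(t)|+\big(X(t)-X(t_0)\big)^2\Big),
$$
where $M$ is the maximum of $|\Phi'|+|\Phi''|$ on the compact interval $X([0,1])$. $\square$

\subsection{Proof of Proposition \ref{fbm}}\label{app2}
\emph{Correlations.} We have $\E B(t)B(s)=\frac\kappa2(t^{2h}+s^{2h}-|t-s|^{2h})$. Since $\int\psi=0$, only the last term contributes to the covariance of two wavelet coefficients, and
\begin{equation}\label{cov}
\E Z_B(j,k)Z_B(j,l)=\rho_1(k-l),\qquad \E Z_B(j,k)Z_B(j+1,l)=\rho_2(2k-l).
\end{equation}
For $|m|\ge4$, Taylor's formula writes $|m+pu-v|^{2h}$ as a polynomial of degree at most $3$ in $(u,v)$, plus an error $\mathcal O(|m|^{2h-4})$ uniform on $[0,1]^2$. Each monomial has degree at most $1$ in $u$ or in $v$, so \textbf{(A0)} removes the polynomial. Thus $\rho_p(m)=\mathcal O(|m|^{2h-4})$, and
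$$
K:=\sum_{m\in\mathbb Z}\big(|\rho_1(m)|+|\rho_2(m)|\big)<\infty.
$$
In particular $\Gamma_1$ and $\Gamma_2$ are finite.

\emph{Moments.} First, $\E S_j=\card\nu_j/N_j=1+\mathcal O(N_j^{-1})$. A centered Gaussian pair satisfies $\Cov(Z^2,Z'^2)=2(\E ZZ')^2$. So, by dominated convergence,
$$
N_j\Var S_j=2\sum_m\frac{(\card\nu_j-|m|)_+}{N_j}\,\rho_1(m)^2\longrightarrow2\Gamma_1.
$$
This proves $\|S_j-1\|_2\le CN_j^{-1/2}$.

Now assume \textbf{(A3)}. Then $N_{j+1}/N_j\to2c_0$, so $N_j\Var S_{j+1}\to\Gamma_1/c_0$. Let $\mu_j(m)$ be the number of $k\in\nu_j$ with $2k-m\in\nu_{j+1}$. These are the integers $k$ with
$$
|k-2^jt_0|\le N_j/2\quad\mbox{and}\quad|k-m/2-2^jt_0|\le N_{j+1}/4.
$$
Therefore $\mu_j(m)=\min\{N_j,N_{j+1}/2\}+\mathcal O(1+|m|)$. Since $c_0\le1$, the ratio $2\mu_j(m)/N_{j+1}$ tends to $1$ for each $m$. It is also uniformly bounded, as $\mu_j(m)\le\card\nu_{j+1}$. Hence
$$
N_j\Cov(S_j,S_{j+1})=\sum_m\frac{2\mu_j(m)}{N_{j+1}}\,\rho_2(m)^2\longrightarrow\Gamma_2.
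$$
Altogether, $T_j=\sqrt{N_j}(S_j-S_{j+1})$ satisfies $\E T_j\to0$ and $\Var T_j\to(2+c_0^{-1})\Gamma_1-2\Gamma_2$.

\emph{Normality.} Collect the variables $Z_B(q,k)$, $q\in\{j,j+1\}$, $k\in\nu_q$, in a Gaussian vector $Z$ with covariance matrix $\Sigma$. By (\ref{cov}), the absolute values in each row of $\Sigma$ sum to at most $K$. As $\Sigma$ is symmetric, its operator norm is at most $K$. Also $T_j=Z^{T}\Lambda Z$, where $\Lambda$ is diagonal with entries $N_j^{-1/2}$ and $-N_j^{1/2}/N_{j+1}$. The eigenvalues $\lambda_r$ of $\Sigma^{1/2}\Lambda\Sigma^{1/2}$ therefore satisfy $\max_r|\lambda_r|\le CN_j^{-1/2}$.

By diagonalization, $T_j-\E T_j$ has the law of $\sum_r\lambda_r(\zeta_r^2-1)$, with $\zeta_r$ independent standard normal variables. Since $2\sum_r\lambda_r^2=\Var T_j$,
$$
\sum_r|\lambda_r|^3\le CN_j^{-1/2}\Var T_j\longrightarrow0.
$$
Lyapunov's central limit theorem gives (\ref{variance}). (If the limit variance is $0$, Chebyshev's inequality does.) $\square$

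\end{document}
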